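# Choosing an element in the pre-kernel of a game consistently

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a rule picks one pre-kernel element for every cooperative game on a given universe of players, and that it is consistent with respect to Davis–Maschler reduced games. We show that if the universe has at least $10^4$ players, the rule must pick the pre-nucleolus in every $n$-person game that leaves out at least $4\lceil\log_2 n\rceil+8$ of them. The classical theorem of Sobolev and Orshan assumes an infinite universe, and its proof uses doubly exponentially many additional players. It also assumes covariance and a symmetry axiom for games of all sizes, whereas we need these for two-person games only.

**Keywords** Kernel · Nucleolus · Consistency · Finite universe

**AMS Classification** 91A12

## 1 Introduction

The *kernel* of Davis and Maschler (1965) asks that any two players be in equilibrium against each other, and this may leave many allocations to choose from. Schmeidler's (1969) *nucleolus* is one way to make the choice. G. Kalai's *lexicographic kernel* (see Maschler and Peleg 1976; Yarom 1981) narrows it in another way. Faigle et al. (2006), improving on Faigle et al. (2001), show that an element of the lexicographic kernel can be computed efficiently whenever minimum excesses can. One would like to know what is lost when such an element, or any other kernel element, takes the place of the nucleolus.

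A natural candidate is *consistency*. If some players pay their shares and leave, and the others apply the same rule to the game that remains, then nobody's share should change. Sobolev (1975) proved that the pre-nucleolus is the only single-valued solution that is consistent, covariant and anonymous. Orshan (1993) weakened anonymity to equal treatment, and Orshan and Sudhölter (2003) gave a set-valued variant.

These theorems leave two openings for a rival of the nucleolus. First, they assume an infinite universe of players. Sobolev's proof embeds an $n$-person game into one whose size is in general at least doubly exponential in $n$, and the characterization fails in finite universes with four or more players (cf. Peleg and Sudhölter 2007, Sect. 6.3). So a different choice for $n$-person games might be consistent throughout a population of size polynomial, or even exponential, in $n$. Second, the theorems assume covariance and symmetry for games of all sizes. An algorithm that merely returns some kernel element need have neither property.

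We close both openings. In a universe of at least $10^4$ players, every consistent selection from the pre-kernel, defined on all games, equals the pre-nucleolus on the $n$-person games that leave $4\lceil\log_2 n\rceil+8$ players to spare (Theorem 4.1). With exactly $10^4$ players, this covers all games with up to $9936$ participants. For an infinite universe it follows that the pre-nucleolus is the only consistent extension of the standard two-person solution. This is the counterpart of the characterization of the Shapley value by Hart and Mas-Colell (1989), who use a different reduced game.

We apply Sobolev's symmetric embedding only to four-person games. For larger games, we take a direction in which the chosen allocation can be improved and feed it, digit by digit, into a counter made of spare players. In the end the direction involves only the counter, which is too small to carry such a defect. Könemann and Toth (2020) avoid large coefficients in a related algorithmic problem by computing modulo small primes. Since we have to preserve signs, we work with carries.

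## 2 Basic definitions

A *game* $(N,c)$ consists of a finite nonempty set $N$ of players and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. A coalition $S\subseteq N$ is *proper* if $S\ne\emptyset,N$. For $a\in\mathbb R^N$ we put $a(S)=\sum_{i\in S}a_i$ and write $c+a$ for the game $S\mapsto c(S)+a(S)$. Vectors are padded with zeros when players are added, and $1_i$ is the unit vector of player $i$.

An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$. The *excess* of $S$ at $x$ is $c(S)-x(S)$. The *core* consists of the allocations without negative excesses.

A *direction* is a nonzero vector $d\in\mathbb R^N$ with $d(N)=0$. We put

$$s_d(c,x)=\min\{c(S)-x(S)\mid d(S)>0\}$$

and say that $x$ *balances* $d$ if $s_d(c,x)=s_{-d}(c,x)$. For $d=1_i-1_j$, the number $s_d$ is the usual *surplus* $s_{ij}$.

The *pre-kernel* consists of the allocations with $s_{ij}=s_{ji}$ for all $i\neq j$. The *lexicographic pre-kernel* consists of those that lexicographically maximize the nondecreasingly ordered vector of the $s_{ij}$. Doing the same with the excesses of all proper coalitions yields a unique allocation, the *pre-nucleolus* $\eta(c)$.

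**Remark** Like Faigle et al. (2006), we use costs and do not impose individual rationality. A change of signs gives the results for profit games.

The following is a form of Kohlberg's (1971) criterion. We include the short proof.

**Proposition 2.1** *The pre-nucleolus balances every direction. Every other allocation fails to balance some integer direction.*

*Proof* Suppose $\alpha=s_d(c,x)<s_{-d}(c,x)$, and pass to $x-\varepsilon d$ for a small $\varepsilon>0$. Excesses below $\alpha$ do not change, and those above $\alpha$ stay above it. Among those equal to $\alpha$, none decreases and at least one increases. So $x\ne\eta(c)$, which proves the first claim.

If $x\neq\eta=\eta(c)$, then $d=x-\eta$ satisfies

$$s_d(c,x)<s_d(c,\eta)=s_{-d}(c,\eta)<s_{-d}(c,x).$$

The numbers $s_{\pm d}(c,x)$ depend on $d$ only through the signs of the sums $d(S)$. Prescribing these signs is a homogeneous linear system with integer coefficients, so it has an integer solution. □

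Let $x$ be an allocation and $\emptyset\neq P\subseteq N$. The *reduced game* $(P,c_P^x)$ of Davis and Maschler has $c^x_P(P)=x(P)$ and

$$c^x_P(S)=\min_{Q\subseteq N\setminus P}\{c(S\cup Q)-x(Q)\}\qquad(\emptyset\ne S\subsetneq P).$$

The excess of such a coalition $S$ at the restriction $x_P$ is the least excess of its extensions $S\cup Q$. Hence

$$s_d(c^x_P,x_P)=s_d(c,x)\qquad\text{if $d$ vanishes outside $P$.}\tag{1}$$

## 3 Our model of selection

We fix a finite or infinite *universe* $U$ of players. A *rule* $\sigma$ assigns an allocation $\sigma(c)$ to every game $(N,c)$ with $N\subseteq U$. It is

- *standard* if $\sigma_i(c)-c(\{i\})=\sigma_j(c)-c(\{j\})$ whenever $N=\{i,j\}$;
- *consistent* if $x=\sigma(c)$ implies $x_P=\sigma(c^x_P)$ for all nonempty $P\subseteq N$.

By (1), a consistent rule is standard exactly when it always selects a pre-kernel element. Proposition 2.1 and (1) show that $\eta$ is standard and consistent. They also yield the following for any consistent rule:

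$(*)$ *If $\sigma=\eta$ on all games with at most $k$ players, then in every game $\sigma$ balances all directions with at most $k$ nonzero entries.*

Solutions defined by such $k$-person conditions were studied by Katsev and Yanovskaya (2009).

Consistency is easily lost. In particular, no way of breaking ties in the lexicographic pre-kernel achieves it once there are five players.

**Example 3.1** Let $N=\{1,\dots,5\}$, $d=(1,1,-1,-1,0)$ and $a\in[-1,1]$. Put $c_a(S)=|d(S)|$ if $S$ contains both or neither of the players $1$ and $5$, and $c_a(S)=10+a\,d(S)$ otherwise.

Every core element satisfies $(x_1+x_5,x_2,x_3,x_4)=t(1,1,-1,-1)$ for some $t$. Its surpluses vanish, except for $s_{15}$ and $s_{51}$, whose sum is $20-3|t-a|$. So the lexicographic pre-kernel of $c_a$ is the single point $ad$. Yet the reduced game on $\{1,2,3,4\}$ at this point is $S\mapsto|d(S)|$, whatever the value of $a$.

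On the other hand, a characterization of $\eta$ cannot do without spare players. We recall this known fact with an example.

**Proposition 3.2** *If $4\le|U|<\infty$, some standard consistent rule differs from $\eta$ on a game with player set $U$.*

*Proof* Let $d$ be a direction on $U$ with all entries $\pm1$, except for one entry $2$ if $|U|$ is odd. Only the multiples of $d$ vanish on all coalitions with $d(S)=0$.

Let $c(S)=|d(S)|$. At $x=d/2$ all excesses are nonnegative, and those with $d(S)=0$ are zero. These coalitions are closed under complements, so $x$ balances every direction that is not a multiple of $d$. By (1) and Proposition 2.1, $x_P=\eta(c^x_P)$ for all proper $P$. But $x$ does not balance $d$. Now let $\sigma(c)=x$, and let $\sigma=\eta$ on all other games. □

## 4 The only consistent choice

This section proves that a logarithmic number of spare players is enough.

**Theorem 4.1** *Let $|U|\ge10^4$, and let $\sigma$ be a standard consistent rule. Then $\sigma(c)=\eta(c)$ for every $n$-person game with*

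$$n+4\lceil\log_2n\rceil+8\le|U|.$$

*In particular, if $U$ is infinite, then $\eta$ is the only standard consistent rule.*

We fix $U$ and $\sigma$ as in the theorem. Call a game $(N,v)$ *settled* if $\sigma(v)=0$. Then $v(N)=0$, the costs are the excesses, and we write $s_d(v)$ for $s_d(v,0)$. The reduced games of a settled game at $0$ are settled.

### 4.1 One spare player

We begin with a bound that will be used twice.

**Lemma 4.2** *Let $(N,v)$ have $n\ge2$ players, $v(N)=0$ and $|v(S)|<W$ for all $S$. Let $f=v-u$, where $u\in\mathbb R^N$ and $u(N)=0$. Consider the minimizers of $f$ among the proper coalitions. Suppose that whenever one of them contains $p$ but not $q$, another contains $q$ but not $p$. Then $|f(S)|\le(2n+3)W$ for all $S$.*

*Proof* Let $S$ be a minimizer. If $u(S)>2nW$, there are $p\in S$ with $u_p>2W$ and $q\notin S$ with $u_q<0$. Take a minimizer that contains $q$ but not $p$. Replacing $q$ by $p$ lowers $f$, which is impossible. Hence $f\ge-(2n+1)W$. The upper bound follows from $f(S)+f(N\setminus S)=v(S)+v(N\setminus S)$. □

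Next we show that one spare player makes $\sigma$ anonymous and translation covariant. Duplicating players is also the device of Orshan (1993).

**Lemma 4.3** *Let $(N,c)$ be a game with $|N|<|U|$. Let $\pi:N\to N'\subseteq U$ be a renaming of the players and $a\in\mathbb R^{N'}$. Then $\sigma(\pi c+a)=\pi\sigma(c)+a$.*

*Proof* We may assume $n=|N|\ge2$. Put $x=\sigma(c)$ and $v=c-x$. Take $i\in N$, $j\in U\setminus N$ and $b\in\mathbb R$. Let $\bar v$ and $\bar x$ arise from $v$ and $x$ by renaming $i$ as $j$ and setting $\bar x_j=b$. It suffices to prove

$$\sigma(\bar v+\bar x)=\bar x.\tag{2}$$

Indeed, an unused name is always available, so repeated steps of this kind produce any renaming and any vector of shares.

Let $W=1+\max|v(S)|$, $K=(2n+3)W$ and $L=K+W$. Call $T\subseteq N\cup\{j\}$ *matched* if it contains both or neither of $i,j$. Define

$$w(T)=\begin{cases}v(T\cap N)&\text{if $T$ is matched,}\\ W&\text{if $T=\{j\}$ or $T=N$,}\\ v(T\cap N)+L&\text{otherwise.}\end{cases}$$

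Write $\sigma(w+(x,b))=(x,b)+z$, so that $T$ has excess $w(T)-z(T)$. Put $u=z_N+z_j1_i$ and $f=v-u$, and let $\varepsilon$ be the minimum of $f$ over the proper coalitions of $N$. A matched coalition $T$ has excess $f(T\cap N)$. The unmatched ones give

$$s_{ij}=A+z_j,\qquad s_{ji}=B-z_j,$$

where $A$ and $B$ lie between $\min\{W,\varepsilon+L\}$ and $W$. The two surpluses are equal, so both are $(A+B)/2$.

If $\varepsilon<-K$, every unmatched coalition therefore has excess at least $\varepsilon+L$. All proper coalitions of least excess are then matched, and the pre-kernel equations give the hypothesis of Lemma 4.2. That lemma contradicts $\varepsilon<-K$. Hence $\varepsilon+L\ge W$, so $A=B=W$ and $z_j=0$.

The reduced game on $N$ is now $c$, and consistency gives $z=0$. Unmatched coalitions thus have excess at least $W$, and matched ones less than $W$. So the reduced game on $(N\setminus\{i\})\cup\{j\}$ is $\bar v+\bar x$, and (2) follows. □

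### 4.2 Four players

**Lemma 4.4** *In every game, $\sigma$ balances each direction $1_p+1_q-1_a-1_b$ with $p\neq q$ and $a,b\notin\{p,q\}$.*

*Proof* If $a=b$, the numbers to be compared are $\min\{s_{pa},s_{qa}\}$ and $\min\{s_{ap},s_{aq}\}$, which are equal. Otherwise, by (1) and Lemma 4.3, we may consider a settled game $v$ on $N=\{1,2,3,4\}$ and the direction $d=(1,1,-1,-1)$. Suppose, without loss of generality, that $\alpha=s_d(v)<s_{-d}(v)$. We omit braces and classify the proper coalitions by the sign of $d(S)$:

- *positive*: $1,\ 2,\ 12,\ 123,\ 124$;
- *negative*: $3,\ 4,\ 34,\ 134,\ 234$;
- *neutral*: $13,\ 24,\ 14,\ 23$.

We first claim that

$$v(14)=v(23)\le\alpha,\qquad v(13)=v(24)\le\alpha.\tag{3}$$

Apart from $23$, all coalitions containing $3$ but not $1$ are negative. So $s_{13}\le\alpha$ implies $v(23)=s_{31}=s_{13}\le v(14)$, and then $s_{24}\le v(23)\le\alpha$. Symmetrically, $s_{24}\le\alpha$ implies $v(14)\le v(23)$ and $s_{13}\le\alpha$. Every positive coalition competes in $s_{13}$ or in $s_{24}$, so one of these is at most $\alpha$. This proves the first half of (3). Exchanging $3$ and $4$ gives the second.

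Choose $t>0$ such that, in $v'=v+td$, the cheapest positive coalition $A^+$ and the cheapest negative coalition $A^-$ cost the same. This common cost exceeds $\alpha$. Lemma 4.3 gives $\sigma(v')=td$. We shall obtain the contradiction $\sigma(v')=0$ by Sobolev's method.

To each proper $S$ we assign a family $\mathcal B_S\ni S$ on which $v'$ is at most $v'(S)$. For neutral $S$, take $\{S,N\setminus S\}$. Otherwise, form the pair $(S,A^-)$ or $(A^+,S)$ of opposite signs and complete it by neutral coalitions as follows.

| Pair | Family |
|---|---|
| $(1,3)$ | $\{1,3,24\}$ |
| $(12,34)$ | $\{12,34\}$ |
| $(1,234)$ | $\{1,234\}$ |
| $(1,34)$ | $\{1,23,24,34\}$ |
| $(1,134)$ | $\{1,23,24,134\}$ |

The table covers all $25$ pairs, up to complementing all coalitions and up to permutations of the players that map $d$ to $\pm d$. The last row stands for $(1,134)$, $(2,234)$, $(123,3)$ and $(124,4)$. No two of these share a coalition, so at most two of them are needed.

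Suppose that a group acts transitively on a set $M$ and that the four players are placed at points of $M$. The *trace* of $T\subseteq M$ is the set of players placed in $T$. We say that $M$ *realizes* a family $\mathcal B$ if each member of $\mathcal B$ is the trace of a set whose images under the group all have traces in $\mathcal B\cup\{\emptyset,N\}$.

Let $\mathbb Z_6^3$ act on itself by translation, with the players at the origin and the three unit vectors. Any labels $a_1,\dots,a_4\in\mathbb Z_6$ of the players extend to an affine map $\varphi:\mathbb Z_6^3\to\mathbb Z_6$. For $I\subseteq\mathbb Z_6$, the sets $\varphi^{-1}(I+r)$, $r\in\mathbb Z_6$, form a translation invariant family with traces $\{i\mid a_i\in I+r\}$. Taking $I=\{0\}$ realizes any partition. Taking $I=\{0,2\}$ and $a=(1,0,2,4)$ realizes the fourth row. By permuting labels and complementing, $\mathbb Z_6^3$ realizes every family from the first four rows.

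In a family from the last row, each player belongs to exactly two of the four coalitions. Take these coalitions as the vertices of a complete graph $K_4$, and place each player on the corresponding edge. The symmetric group acts transitively on the six edges, and the stars of the vertices realize the family.

A product, with the product action, realizes whatever one of its factors does. So all $\mathcal B_S$ are realized by one set $M$ with $|M|\le6^5<|U|$, in which the players occupy distinct points. We may regard $N\subseteq M\subseteq U$. For each proper $S\subset N$, let $T_S\subset M$ be the set with trace $S$ provided by the realization of $\mathcal B_S$.

Put $w(M)=0$. For proper $T\subset M$, let $w(T)$ be the least $v'(S)$ such that $T$ is an image of $T_S$, and let $w(T)=\max v'$ if there is no such $S$. The game $w$ is invariant under a transitive group, so it is settled by Lemma 4.3. Every set with proper trace $S$ costs at least $v'(S)$, and $T_S$ costs exactly that. So the reduced game on $N$ is $v'$, and $\sigma(v')=0$. □

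### 4.3 Directions with small coefficients

Lemma 4.4 lets us control a switch with two inputs and two outputs. We combine such switches into a network that compares two counts. The routing is the familiar packing of consecutive addresses in a butterfly network (cf. Leighton 1992).

**Lemma 4.5** *Let $m=2^k\ge2$, and let $(N,c)$ be a game with $|N|+2km<|U|$. Then $\sigma(c)$ balances every integer direction $d$ with $\sum_i|d_i|\le2m$.*

*Proof* By Lemma 4.3 we may replace $c$ by a settled game $v$. Write

$$d=\sum_{\lambda=1}^m(1_{a_\lambda}-1_{b_\lambda})$$

for two lists $(a_\lambda)$ and $(b_\lambda)$ of players, repetitions being allowed.

*The network.* The *blocks* are the intervals obtained from $\{1,\dots,m\}$ by repeated halving, including the whole interval. For the list $(a_\lambda)$, each block $J$ has *wires* $(J,u)$, $u\in\mathbb Z_{|J|}$. The single wire of $\{\lambda\}$ is the player $a_\lambda$. All other wires are new players.

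A block $J$ with halves $J',J''$ has one *switch* for each $u\in\mathbb Z_{|J|/2}$. Its inputs are $(J',u)$ and $(J'',u)$. Its outputs are the two wires of $J$ whose positions are congruent to $u$ modulo $|J|/2$. We identify a switch with the direction $\delta$ given by the sum of the unit vectors of its outputs minus that of its inputs. A coalition $T$ *violates* the switch if $\delta(T)\ne0$.

We build a second network for $(b_\lambda)$ in the same way. Altogether there are $2km$ new players.

For $S\subseteq N$ and $r\in\mathbb Z_m$, the *routing* $T(S,r)$ is the following extension of $S$. Number the indices $\lambda$ with $a_\lambda\in S$, from left to right, by $r,r+1,\dots$. Include the wire $(J,u)$ if some index in $J$ has a number congruent to $u$ modulo $|J|$. Do the same in the second network, with the same $r$. The numbers within a block $J$ are distinct modulo $|J|$, so a routing violates no switch.

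Let $p$ and $q$ be the wires $(\{1,\dots,m\},0)$ of the two networks. Then $p\in T(S,r)$ exactly when the least nonnegative residue of $-r$ is smaller than $|\{\lambda\mid a_\lambda\in S\}|$, and likewise for $q$. Consequently,

$$\begin{aligned}&\text{some routing of $S$ contains $p$ but not $q$}\iff d(S)>0,\\&\text{some routing of $S$ contains $q$ but not $p$}\iff d(S)<0.\end{aligned}\tag{4}$$

*The game.* Let $W=1+\max|v(S)|$, $K=(2|N|+3)W$ and $L=2K+4W$. With brackets denoting indicators, put

$$w(T)=v(T\cap N)+2W\,[T\text{ is not a routing}]+L\sum_\delta[\delta(T)\ne0],$$

and let $z=\sigma(w)$. The empty and the grand coalition are routings and cost $0$.

The rotation $(J,u)\mapsto(J,u+1)$ of both networks fixes $N$ pointwise, permutes the switches, and maps $T(S,r)$ to $T(S,r+1)$. By Lemma 4.3, $z$ is constant on the wires of each block in each network. The switches of a block sum to the indicator of its wires minus those of its two halves. Subtracting multiples of these sums, from large blocks to small ones, we obtain

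$$z=x+\sum_\delta t_\delta\,\delta,\qquad x\in\mathbb R^N,\quad x(N)=0.$$

With $f=v-x$, the excess of $T$ is

$$f(T\cap N)+2W\,[T\text{ is not a routing}]+\sum_\delta\bigl(L\,[\delta(T)\ne0]-t_\delta\,\delta(T)\bigr).\tag{5}$$

*Violations are expensive.* Let $\varepsilon$ be the least excess of any coalition, proper or not. We claim that a coalition violating a switch has excess at least $\varepsilon+L-2W$. Order the switches by nondecreasing block size. Fix $\delta$, and assume the claim for all later switches.

By Lemma 4.4, the classes $\delta(T)>0$ and $\delta(T)<0$ have the same least excess. So it suffices to treat a class on which $t_\delta\delta(T)\le0$. Let $T$ belong to it. If $T$ violates a later switch, we are done. Otherwise, reset the outputs of $\delta$ and of all later switches, in order, so that none of them is violated. This changes neither $T\cap N$ nor the value of any earlier switch. By (5), it lowers the excess by at least $L-2W$. The claim follows.

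Hence $\varepsilon=\min_{S\subseteq N}f(S)$. The minimum of $f$ over proper coalitions is less than $W$, as one sees by adding the values of two complementary coalitions. It is therefore at most $\varepsilon+W$. A proper coalition that violates no switch meets $N$ in a proper coalition. So the proper coalitions of least excess in $w$ are exactly the routings of the proper minimizers of $f$.

The pre-kernel equations and Lemma 4.2 now give $|f|\le K$. Thus every coalition violating a switch has excess at least $K+2W$, and the reduced game on $N$ is $f+z_N=v-x+z_N$. The rule assigns it $z_N$ by consistency, and $z_N-x$ by Lemma 4.3. So $x=0$.

The routings of $S$ therefore have excess $v(S)<W$, and all other coalitions have excess greater than $W$. By (4),

$$s_d(v)=s_{pq}(w,z)=s_{qp}(w,z)=s_{-d}(v).\qquad\square$$

### 4.4 Counters

A *counter of range* $R=2^h$ consists of a set $C$ of players, a direction $g$ on $C$ and a family $\mathcal F$ of subsets of $C$. We use two kinds.

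- A *unary* counter has $R$ players with $g_i=1$ and $R$ players with $g_i=-1$. Here $\mathcal F=\{C\}$.
- A *binary* counter has players $p_0,\dots,p_h$ of weights $1,1,2,\dots,2^{h-1}$ and players $q_0,\dots,q_h$ of the opposite weights. Here $\mathcal F$ consists of all nonempty $B\subseteq C$ with $g(B)=0$.

In both cases $g(B)$ takes every integer value in $[-R,R]$. The next lemma stores a linear function of a coalition in a counter, rounded in both directions, and keeps the game settled.

**Lemma 4.6** *Let $(P,v)$ be settled, and let $C\subseteq U\setminus P$ be a counter of range $R$. Let $\ell\in\mathbb R^P$ satisfy $\ell(P)=0$ and $|\ell(S)|\le R-1$ for all $S\subseteq P$, and put $\delta=g-\ell$. Assume that*

1. *$\sigma$ balances $\delta$ in every game on $P\cup C$;*
2. *either $C$ is unary and $|P\cup C|<|U|$, or $C$ is binary and $\sigma=\eta$ on all games with at most $|C|+1$ players.*

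*Then there is a settled game $w$ on $P\cup C$ such that*

$$\begin{aligned}w(T)&=v(T\cap P)&&\text{if $|\delta(T)|<1$ and $T\cap P\neq\emptyset,P$,}\\ w(T)&>\max v&&\text{if $|\delta(T)|\ge1$.}\end{aligned}\tag{6}$$

*Proof* Let $W=1+\max|v(S)|$, $V=3W$ and $H=(8|P\cup C|+1)V$. Call the members of $\mathcal F$ and their complements in $P\cup C$ *anchors*. They are proper and satisfy $\delta(T)=0$. Put

$$w(T)=\begin{cases}-H&\text{if $T$ is an anchor,}\\ v(T\cap P)+2W\,[\,|\delta(T)|\ge1\,]&\text{otherwise.}\end{cases}$$

Then (6) holds, $w(P\cup C)=0$, and $|w|\le V$ except on anchors. We have to show that $z=\sigma(w)$ vanishes.

*Step 1: $z(B)=0$ for all $B\in\mathcal F$.* Suppose not. Then some anchor has excess below $-H$. Call the coalitions of least excess *critical*. They are proper and satisfy $z(T)>0$. Those that are not anchors even satisfy $z(T)>H-V$.

Say that $T$ *splits* $Q$ if $T\cap Q\ne\emptyset,Q$. Let $Q$ be a set that no anchor splits, and suppose that a critical coalition $T$ splits it. We claim that

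$$|z_k|\le4V\qquad\text{for all }k\in Q.\tag{7}$$

For distinct $a,b\in Q$, replace $b$ by $a$ in a coalition attaining $s_{ba}$. Since $s_{ab}=s_{ba}$, this shows $z_a-z_b\le2V$. Next take $i\in Q\cap T$ and $j\in Q\setminus T$. Comparing $T$ with $T\setminus\{i\}$ and $T\cup\{j\}$ gives $z_i\ge-2V$ and $z_j\le2V$. Together these inequalities imply (7).

Suppose that $C$ is binary. Fix $i\in P$ and consider the direction $D=z_C+z(P)1_i$. If a critical $T$ does not split $P$, then $D(T)=z(T)>0$. If it does, then (7) gives $D(T)\ge z(T)-4V|P|>0$. Hence $s_D<s_{-D}$. As $D$ has at most $|C|+1$ nonzero entries, this contradicts $(*)$.

Suppose that $C$ is unary, so that the anchors are $C$ and $P$. Any other critical coalition $T$ splits one of these two sets, and (7) holds for that set. On the other set, the entries of $z$ have the opposite sum and differ by at most $2V$, by the same exchange argument. It follows that $\sum_k|z_k|\le8V|P\cup C|$, which contradicts $z(T)>H-V$. So only anchors are critical. Since $z(C)\ne0$, exactly one of $C,P$ is critical. But then $s_{ij}\ne s_{ji}$ for $i\in P$ and $j\in C$. This completes Step 1.

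*Step 2: $z_C=tg$ for some $t$.* For a binary counter, apply Step 1 to the sets $\{p_i,q_i\}$, $i\ge0$, and $\{p_0,\dots,p_{i-1},q_i\}$, $i\ge1$. For a unary counter, players of equal weight receive equal shares by Lemma 4.3, and $z(C)=0$.

*Step 3: $t=0$.* Put $f=v-z_P-t\ell$. A coalition $T$ with $\delta(T)\ne0$ has excess

$$f(T\cap P)+2W\,[\,|\delta(T)|\ge1\,]-t\,\delta(T).$$

Suppose $t>0$. Let $T$ attain $s_{-\delta}$, and put $S=T\cap P$. Choose $B\subseteq C$ with $g(B)=\lfloor\ell(S)\rfloor+1$. Then $0<\delta(S\cup B)\le1$. Equality holds only if $\ell(S)$ is an integer, in which case $\delta(T)\le-1$. So $S\cup B$ has a strictly smaller excess than $T$. Thus $s_\delta<s_{-\delta}$, contrary to assumption 1. The case $t<0$ is symmetric.

We have shown $z_C=0$. The reduced game on $P$ is therefore $v$, and consistency gives $z_P=0$. □

### 4.5 Proof of the theorem

Suppose that Theorem 4.1 fails, and take a counterexample with the least number $n$ of players. By Lemma 4.3 and Proposition 2.1, there are a settled $n$-person game $(N,v_0)$ and an integer direction $d$ with

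$$s_d(v_0)<s_{-d}(v_0).$$

After doubling $d$, we may assume that its entries are even.

*Digits.* Partition $N$ into a single player $o$ and two sets $N_0,N_1$ of size at most $\lfloor n/2\rfloor$. Expand $d_i$ for $i\in N_0$, and $d_i/2$ for $i\in N_1$, in base $4$, giving the digits the sign of $d_i$. This yields

$$d=\sum_{j=0}^{m-1}2^jr_j$$

for some $m\ge1$. Here $r_j$ is an integer vector supported on $N_{j\bmod2}\cup\{o\}$. Its entries outside $o$ have absolute value at most $3$, and its entry at $o$ is chosen so that $r_j(N)=0$. In particular, $|r_j(S)|\le3\lfloor n/2\rfloor$ for all $S$. Put $d_j=\sum_{k= j}^{m-1}2^{k-j}r_k$, so that

$$d_0=d,\qquad d_j=r_j+2d_{j+1},\qquad d_m=0.$$

*Choice of counters.* We use two disjoint counters outside $N$ in alternation. Denote the one used at stage $j\ge1$ by $(C_j,g_j)$, and put $C_0=\emptyset$ and $g_0=0$. For $0\le j<m$, let

$$\ell_j=\tfrac12(r_j+g_j),\qquad\delta_j=g_{j+1}-\ell_j.$$

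If the common range satisfies $R\ge3\lfloor n/2\rfloor+2$, then $|\ell_j(S)|\le R-1$ for all $S$. This holds in both of the following cases.

If $n\le75$, take unary counters with $R=128$. Together with $N$ they have at most $587$ players. The absolute values of the entries of the integer direction $2\delta_j$ sum to at most $6\cdot128+6\cdot37=990<2\cdot2^9$. Since

$$587+2\cdot9\cdot2^9=9803<|U|,$$

Lemma 4.5 shows that $\sigma$ balances $\delta_j$ in every game on $N\cup C_j\cup C_{j+1}$. Likewise, it balances $g_m$ in every game on $N\cup C_m$.

If $n\ge76$, put $\lambda=\lceil\log_2n\rceil$ and take binary counters with $R=2^{\lambda+1}$. Each has $2\lambda+4$ players, so both fit into $U\setminus N$. The number of nonzero entries of $\delta_j$ is at most

$$\lfloor n/2\rfloor+1+4\lambda+8\le n-1.$$

(For $\lambda=7$ this follows from $n\ge76$, and for $\lambda\ge8$ from $n/2>2^{\lambda-2}\ge4\lambda+10$.) Also $|C_j|+1<n$. By the minimality of $n$ and $(*)$, the rule again balances $\delta_j$ and $g_m$ in the games just named.

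In either case, Lemma 4.6 applies to any settled game on $P=N\cup C_j$, with $C=C_{j+1}$ and $\ell=\ell_j$.

*Carries.* Put $D_j=d_j+g_j$. We construct settled games $v_j$ on $N\cup C_j$ with

$$s_{D_j}(v_j)<s_{-D_j}(v_j).\tag{8}$$

For $j=0$ this is our assumption. Given $v_j$ with $j<m$, let $\alpha=s_{D_j}(v_j)$, and let $w$ be the settled game on $P\cup C_{j+1}$ provided by Lemma 4.6. The definitions give

$$D_{j+1}=\tfrac12D_j+\delta_j.\tag{9}$$

Let $w(T)\le\alpha$, and put $S=T\cap P$. By (6), $|\delta_j(T)|<1$. If $S$ is empty or equals $P$, then $D_j(S)=0$. Otherwise $v_j(S)=w(T)\le\alpha$, and (8) gives $D_j(S)\ge0$. In both cases (9) yields $D_{j+1}(T)>-1$. As this number is an integer, $D_{j+1}(T)\ge0$.

On the other hand, take $S\subseteq P$ with $v_j(S)=\alpha$ and $D_j(S)>0$. Choose $B\subseteq C_{j+1}$ with $g_{j+1}(B)=\lceil\ell_j(S)\rceil$. Then $0\le\delta_j(S\cup B)<1$, so $w(S\cup B)=\alpha$ and $D_{j+1}(S\cup B)>0$. We conclude that

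$$s_{D_{j+1}}(w)\le\alpha<s_{-D_{j+1}}(w).$$

Let $v_{j+1}$ be the reduced game of $w$ at $0$ on $N\cup C_{j+1}$. It is settled, and it satisfies (8) by (1). The players of $C_j$ are free again for the next stage.

For $j=m$, inequality (8) says that $\sigma$ does not balance $D_m=g_m$ in the game $v_m$. This contradicts what we showed when choosing the counters, and completes the proof of Theorem 4.1. □

**Remark** The theorem also holds for rules that are defined only on games with a nonempty core and always choose a core element. On these games $\eta$ is the nucleolus. Settled games are then nonnegative, and so are the auxiliary games $w$ in Lemmas 4.3–4.5. These games and their translates thus have nonempty cores. In Lemma 4.6 one takes $H=0$. Step 1 is then immediate, because $z$ lies in the core and the anchors come in complementary pairs of cost $0$. Nothing else changes.

**Remark** The constant $10^4$ has not been optimized. For large $n$, the number of spare players needed lies between $1$ (Proposition 3.2) and $4\lceil\log_2n\rceil+8$. We do not know whether it is bounded.

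## References

1. Davis M, Maschler M (1965) The kernel of a cooperative game. Naval Res Logist Q 12:223–259
2. Faigle U, Kern W, Kuipers J (2001) On the computation of the nucleolus of a cooperative game. Int J Game Theory 30:79–98
3. Faigle U, Kern W, Kuipers J (2006) Computing an element in the lexicographic kernel of a game. Math Meth Oper Res 63:427–433
4. Hart S, Mas-Colell A (1989) Potential, value, and consistency. Econometrica 57:589–614
5. Katsev I, Yanovskaya E (2009) Between the prekernel and the prenucleolus (in Russian). Mat Teor Igr Prilozh 1(1)
6. Kohlberg E (1971) On the nucleolus of a characteristic function game. SIAM J Appl Math 20:62–66
7. Könemann J, Toth J (2020) A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853
8. Leighton FT (1992) Introduction to parallel algorithms and architectures: arrays, trees, hypercubes. Morgan Kaufmann, San Mateo
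9. Maschler M, Peleg B (1976) Stable sets and stable points of set-valued dynamic systems with applications to game theory. SIAM J Control Optim 14:985–995
10. Orshan G (1993) The prenucleolus and the reduced game property: equal treatment replaces anonymity. Int J Game Theory 22:241–248
11. Orshan G, Sudhölter P (2003) Reconfirming the prenucleolus. Math Oper Res 28:283–293
12. Peleg B, Sudhölter P (2007) Introduction to the theory of cooperative games, 2nd edn. Springer, Berlin
13. Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM J Appl Math 17:1163–1170
14. Sobolev AI (1975) The characterization of optimality principles in cooperative games by functional equations (in Russian). In: Vorobiev NN (ed) Mathematical methods in the social sciences, vol 6. Vilnius, pp 94–151
15. Yarom M (1981) The lexicographic kernel of a cooperative game. Math Oper Res 6:88–100
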